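# The Trade-Off between Kernel Nonlinearity and the Number of Resolvents for Strongly Monotone Semidefinite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

A measure of nonlinearity, the index $\chi$, is introduced for the kernel $M$ of a resolvent $(M+cF)^{-1}$. It is at most $2$ for affine kernels and is proved to be at most $15d^2$ for monotone polynomial kernels of degree $d$. Let $F$ be strongly monotone and Lipschitz continuous with condition number $\kappa$, put $\Lambda=\min\{\kappa/\chi,\sqrt{n/\chi}\}$, and let $\chi$ and $\Lambda$ exceed an absolute constant. Algorithms are constructed that solve the normalized problem $VI(S^n_+,F)$ to accuracy $\varepsilon$ with $O(\Lambda\ln(n\kappa/\varepsilon))$ resolvents of index at most $\chi$. Conversely, for large $n$ and $\varepsilon\le 1/(n^2\kappa)$, every randomized algorithm that learns $F$ only through such resolvents needs $\Omega(\min\{\Lambda\ln(1/\varepsilon)/\ln n,\ n/(\chi\ln^5n)\})$ rounds, even with polynomially many resolvents per round. In particular, for $\kappa\ge n$, polynomial kernels of fixed degree cannot improve on the exponent $1/2$ of interior point methods in this model.

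## 1. Introduction

Many methods for variational inequalities repeatedly evaluate a resolvent $(M+cT)^{-1}$, where $T$ comes from the problem and the kernel $M$ is chosen by the user. Nonlinear kernels have been studied under several names (see [1–3]). Sun, Zhang, and Zhang [1] applied them to variational inequalities over the cone $S^n_+$ of positive semidefinite matrices. They raised the objection that such kernels may offer nothing over the classical resolvent, and answered it with an example in which a suitable kernel simplifies the subproblem. This leaves a quantitative question: how much can a nonlinear kernel save?

In [1], the cone remains in the subproblem and is treated by an inner Newton method. We let the kernel take over the role of the cone. A step solves $0\in M(X)+cF(X)$, with $M$ and $c$ chosen freely from the earlier answers, and we count steps. Two extreme cases are known. If $M$ is the normal cone operator of $S^n_+$, one step suffices, but that step is the original problem. If $M$ is a linearization of the gradient of the logarithmic barrier, then $O(\sqrt n\ln(1/\varepsilon))$ steps suffice after initialization. This extension of the interior point theory of [4] is due to Tran-Dinh, Sun, and Lu [5], and it is the closest earlier result that we know.

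The factor $\sqrt n$ can be reduced for semidefinite programs with few constraints by building the barrier from the data [6]. Lower bounds such as [7, 8] apply to particular classes of interior point methods. In smooth convex minimization, each additional order of the oracle or of the proximal term improves the exponent of the complexity [9, 10], so one might expect kernels of degree $3,5,\dots$ to improve the exponent of $n$. We show that they do not, and we determine how much nonlinearity an improvement requires.

We measure a kernel by an affine invariant $\chi$, its index. For strongly monotone Lipschitz $F$ with condition number $\kappa$, the number of steps that is necessary and sufficient is

$$\min\Big\{\frac{\kappa}{\chi},\sqrt{\frac n\chi}\Big\}\ln\frac1\varepsilon, \tag{1.1}$$

up to a factor $O(\ln n)$. Here $n$, $\chi$, and the minimum exceed an absolute constant, $\varepsilon\le1/(n^2\kappa)$, and the lower bound is capped at order $n/(\chi\ln^5n)$. Under the corresponding restrictions and for $\kappa\ge n$, polynomial kernels of degree $d$ need $(\sqrt n/d)\ln(1/\varepsilon)$ steps, up to logarithmic factors. Theorem 5.5 gives the precise statements. They count resolvents, not arithmetic operations, and the hard operators are nonlinear and are not gradients.

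Several ingredients have precedents. For gradients, the inequality defining the index is the quasi-triangle inequality used in Monge–Ampère theory [11]. The one-sided neighborhood in our algorithm resembles that of Ai and Zhang [12]. The lower bound uses a chain that is uncovered link by link [13], random hidden directions with a dead zone [14, 15], and a norm term that blocks large probes, related to the wall function of [16]. The new ingredients are the index bound for polynomial maps, the long-step analysis, and a chain whose links amplify the error that every kernel of finite index makes at the vertex of the cone.

Section 2 fixes the model. Section 3 introduces the index. Section 4 gives the algorithms, and Section 5 proves the lower bound.

## 2. Preliminaries

The space $S^n$ of real symmetric matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and its norm $\|\cdot\|$. The letter $C$ and the symbol $O$ involve only absolute constants.

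Scalar functions act on matrices through their eigenvalues. Let $V,V'$ have eigenvalues $x_i,x_j'$ and orthonormal eigenvectors $e_i,e_j'$. Then

$$\langle f(V),g(V')\rangle=\sum_{i,j}w_{ij}f(x_i)g(x_j'),\qquad w_{ij}=(e_i^Te_j')^2, \tag{2.1}$$

and $(w_{ij})$ is doubly stochastic. Consequently $V\mapsto f(V)$ inherits the Lipschitz constant and the monotonicity modulus of $f$.

For a maximal monotone operator $T$ on $S^n$, put $R_T=2(I+T)^{-1}-I$. Thus $R_T(X+Y)=X-Y$ whenever $Y\in T(X)$. By Minty's theorem, $T\mapsto R_T$ is a bijection onto the nonexpansive self-maps of $S^n$ [17].

The problem $VI(S^n_+,F)$ asks for $X^*\succeq0$ with $F(X^*)\succeq0$ and $\langle X^*,F(X^*)\rangle=0$. Equivalently, $U^*=X^*+F(X^*)$ satisfies

$$U^*=|R_F(U^*)|. \tag{2.2}$$

**Definition 2.1.** For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of maps $F:S^n\to S^n$ that are $1$-strongly monotone and $\kappa$-Lipschitz and satisfy $\|F(0)\|\le1$. An *$\varepsilon$-solution*, where $0<\varepsilon\le 1/2$, is a matrix within distance $\varepsilon$ of the unique solution $X^*$.

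Rescaling brings every strongly monotone Lipschitz problem into this form. Since $\|X^*\|^2\le-\langle F(0),X^*\rangle$, we have $\|X^*\|\le1$.

**Definition 2.2.** A *kernel* is a maximal monotone operator $M$ on $S^n$. A *query* with kernel $M$ returns the unique $X$ with $0\in M(X)+F(X)$, together with $F(X)$ and the Clarke Jacobian $\partial F(X)$. An *algorithm* submits queries in rounds and then outputs a matrix. Its choices depend measurably on a random seed and on the answers of earlier rounds. All other computation is free.

The resolvent $(M+cF)^{-1}(Z)$ is the query with kernel $(M-Z)/c$. An evaluation of $F$ and $\partial F$ at $X$ is the query whose kernel is the normal cone operator of $\{X\}$. In every query, $U=X+F(X)$ is characterized by

$$U=R_M(R_F(U)). \tag{2.3}$$

**Lemma 2.3.** *Let $n$ be sufficiently large. Let $(v,v')$ be a uniformly distributed orthonormal pair in a Euclidean space of dimension $n'\in[n/2,n]$.*

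(a) *For every self-adjoint $U$ on this space, with probability at least $1-3\exp(-\ln^2n/23)$,*

$$\frac1{\sqrt2}\Big(v^TUv+v'^TUv'-\frac{2\operatorname{tr}U}{n'}\Big)\le\frac{\ln^2n}{n}\|U\|.$$

(b) *There is an absolute constant $c_*>0$ such that every set of pairs of probability greater than $e^{-c_*n}$ contains $(v,v')$ and $(w,w')$ with $\|v-w'\|+\|v'-w\|\le1/100$.*

*Proof.* (a) Write $v=g/\|g\|$ with $g$ standard Gaussian, and let $U_0$ be the trace-free part of $U$. The standard bounds for Gaussian quadratic forms [18, Chapter 2] give, for $x\ge1$,

$$\mathbb P(g^TU_0g>4x\|U_0\|)\le e^{-x},\qquad \mathbb P(\|g\|^2<n'/2)\le e^{-n'/16}.$$

Apply them to $v$ and to $v'$ with $x=\ln^2n/23$.

(b) A $1$-Lipschitz function on $SO(n')$ deviates from its mean by $r$ or more with probability at most $2e^{-n'r^2/C}$ [19, Chapter 5]. The same therefore holds for functions of the first two columns. Suppose that a set $\mathcal B$ contains no two pairs as stated. The distance to $\mathcal B$ is zero on $\mathcal B$ and at least $1/200$ on its image under $(v,v')\mapsto(v',v)$. These two sets have equal probability, and on one of them the distance deviates from its mean by at least $1/400$. □

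## 3. The index of a kernel

For points $p=(X,Z)$ and $p'=(X',Z')$ in the graph of a kernel, put $b(p,p')=\langle X-X',Z-Z'\rangle\ge0$. With $W=X+Z$ and $U=R_M(W)$, we have

$$4b(p,p')=\|W-W'\|^2-\|U-U'\|^2. \tag{3.1}$$

**Definition 3.1.** A kernel has *index at most $\chi$* if

$$b(p',p'')\le\chi\,\big(b(p,p')+b(p,p'')\big) \tag{3.2}$$

for all points $p,p',p''$ of its graph.

The index is unchanged by translations of the graph, positive multiples, inversion, and the substitution $M\mapsto L^*ML$ with $L$ linear and invertible. Thus an algorithm may change its metric freely.

**Definition 3.2.** A *gradient kernel of condition $\varrho$* is a map $\nabla\phi$ such that $\phi-q$ and $\varrho q-\phi$ are convex for some positive definite quadratic form $q$.

**Proposition 3.3.** *The index of a kernel is at most*

(a) *$2$, if its graph is affine;*

(b) *$2L/\alpha$, if it is $\alpha$-strongly monotone and $L$-Lipschitz;*

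(c) *$2\sqrt\varrho$, if it is a gradient kernel of condition $\varrho$.*

*Proof.* Suppose that $\psi(p-p')/r\le b(p,p')\le\psi(p-p')$ for a positive semidefinite quadratic form $\psi$. Then the index is at most $2r$, since $\psi(s+s')\le2\psi(s)+2\psi(s')$. This proves (a) and (b). In (c), we may assume that $q=\|\cdot\|^2/2$. Then

$$2\sqrt\varrho\,b(p,p')\le\varrho\|X-X'\|^2+\|Z-Z'\|^2\le(1+\varrho)\,b(p,p'),$$

where the second inequality is [13, Theorem 2.1.12]. □

Part (b) covers the kernels admitted by [1, Assumption 4.3]. The next bound does not depend on the dimension or on the coefficients of the kernel.

**Theorem 3.4.** *A polynomial map of degree at most $d\ge1$ that is monotone on $S^n$ has index at most $15d^2$.*

*Proof.* Translate the graph so that $p=(0,0)$. Let $p'=(x,M(x))$ and $p''=(y,M(y))$, and put $A=\langle M(x),x\rangle$ and $B=\langle M(y),y\rangle$.

By monotonicity, the polynomial $g(\tau)=\langle M(\tau x),x\rangle$ takes values in $[0,A]$ on $[0,1]$. Put $s=1/(4d^2)$. The extremal property of the Chebyshev polynomial $T_d$ gives

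$$|g(-s)|\le A\,T_d(1+2s)\le A\cosh(2d\sqrt s)\le2A.$$

Hence $\langle M(-sx),-sx\rangle\le2sA$, and likewise $\langle M(-sy),-sy\rangle\le2sB$. Monotonicity for the pairs $(x,-sy)$, $(-sx,y)$, and $(-sx,-sy)$ now yields

$$\begin{aligned}
-s\langle M(x),y\rangle+\langle M(-sy),x\rangle&\le A+2sB,\\
\langle M(-sx),y\rangle-s\langle M(y),x\rangle&\le 2sA+B,\\
-\langle M(-sx),y\rangle-\langle M(-sy),x\rangle&\le2(A+B).
\end{aligned} \tag{3.3}$$

Adding these inequalities and dividing by $s$, we obtain

$$b(p',p'')=A+B-\langle M(x),y\rangle-\langle M(y),x\rangle\le(3+12d^2)(A+B).\qquad\square$$

**Example 3.5.** The normal cone operator of $S^n_+$ has no finite index. For $p=(0,0)$, $p'=(I,0)$, and $p''=(0,-I)$, the left side of (3.2) is $n$ and the right side is zero. This is the kernel that solves the problem in one query.

## 4. Algorithms for variational inequalities

Throughout this section, $\eta=10^{-3}$ and $K\ge10^3$.

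**Definition 4.1.** A *profile of width $K$* is a continuous function $f:\mathbb R\to\mathbb R$ such that $-f$ is strongly monotone, $f(\eta-\eta^2)\ge K$, and

$$|xf(x)-1|\le\eta|x-1|,\qquad xf(x)\ge1-\eta\qquad(\eta\le x\le K). \tag{4.1}$$

A profile and a matrix $X\succ0$ define the kernel

$$M_X(Z)=Z-X^{-1/2}f\big(X^{-1/2}ZX^{-1/2}\big)X^{-1/2}. \tag{4.2}$$

**Lemma 4.2.** (a) *There is a profile of width $K$ for which every $M_X$ is a gradient kernel of condition $10^9K^2$, and hence has index at most $10^5K$.*

(b) *There is a polynomial profile of width $K$ and degree $O(\sqrt K\ln K)$.*

*Proof.* (a) Put

$$f(x)=\eta+\frac{1-\eta}{x}-\frac{\eta(x-1)}K\quad(x\ge\eta),\qquad f(x)=f(\eta)+\frac{K(\eta-x)}{\eta^2}\quad(x\le\eta).$$

For $x\ge\eta$, we have $xf(x)-1=\eta(x-1)(1-x/K)$, so $f$ is a profile. The slopes of $-f$ lie in $[\eta/K,K/\eta^2]$, and $V\mapsto-f(V)$ is the gradient of a trace function. Therefore Definition 3.2 holds with $\varrho=K^2/\eta^3$ and

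$$2q(Z)=\|Z\|^2+(\eta/K)\|X^{-1/2}ZX^{-1/2}\|^2.$$

(b) Put $T(x)=T_m\big((K+\eta-2x)/(K-\eta)\big)$. Then $|T|\le1$ on $[\eta,K]$. Since $T_m(1+2s)\ge\frac12(1+2\sqrt s)^m$ for $s\ge0$, some $m=O(\sqrt K\ln K)$ gives $T\ge K^6$ on $(-\infty,\eta-\eta^2/2]$. Define a polynomial of degree $2m+1$ by

$$f(1)=1,\qquad -f'(x)=\Big(\frac{1-T(x)/T(0)}{x}\Big)^2+K^{-6}T(x)^2.$$

The two squares have no common zero, so $-f'$ has a positive minimum. On $[\eta,K]$, we have $|x^2f'(x)+1|\le K^{-2}$. Integration gives $|xf(x)-1|\le K^{-2}|x-1|$, which implies (4.1). Finally, $f(\eta-\eta^2)\ge\eta^2K^6/2\ge K$. □

**Algorithm 4.3**

*Data.* A profile of width $K$, an accuracy $\varepsilon$, and $\theta=\min\{1,\sqrt{\eta K/n}\}$.

*Step 1.* Set $i=0$, $X_0=I$, and $c_0=\eta/(\kappa\sqrt n)$.

*Step 2.* If $c_i\ge4n/\varepsilon^2$, return $X_i$.

*Step 3.* Set $c_{i+1}=(1+\theta)c_i$ and $X_{i+1}=(M_{X_i}+c_{i+1}F)^{-1}(0)$.

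*Step 4.* Increase $i$ by one and go to Step 2.

**Theorem 4.4.** *For $F\in\mathcal F_\kappa$, the iterates of Algorithm 4.3 are positive definite and satisfy $\|X_i-X^*\|^2\le4n/c_i$. The algorithm returns an $\varepsilon$-solution after $O\big((1+\sqrt{n/K})\ln(n\kappa/\varepsilon)\big)$ queries.*

*Proof.* Put $h(r)=\min\{|r|,r^2\}$ and $\omega(x)=(x-1)(1-f(x))$. We need three scalar estimates. The first is

$$\omega(x)\ge0.4\,h(x-1)\qquad(x\in\mathbb R). \tag{4.3}$$

On $[\eta,K]$, it follows from $\omega(x)\ge(1-\eta)(x-1)^2/x$, a consequence of (4.1). For $x>K$, use $f(x)\le f(K)\le0.6$. For $x<\eta$, use $f(x)\ge f(\eta)\ge999$.

The second estimate is

$$r(1-x)\le\tfrac12\omega(x)+2h(r)\qquad\big(x\in\mathbb R,\ -2\eta\le r\le(K-1)/2\big). \tag{4.4}$$

For $x\le0$, it follows from $f(x)\ge K$. For $0\le x\le2$, use (4.3) and $r(1-x)-0.2(1-x)^2\le\min\{|r|,1.25r^2\}$. For $x\ge2$, use (4.3) and $r(1-x)\le2\eta(x-1)$.

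The third estimate is

$$xf(x)\ge1-2\eta,\qquad h(xf(x)-1)\le2.5\,\eta\,\omega(x)\qquad(\eta-\eta^2\le x\le K). \tag{4.5}$$

For $x\ge\eta$, it follows from (4.1) and (4.3). For $x<\eta$, we have $xf(x)\ge(1-\eta)^2$, $|xf(x)-1|\le\eta f(x)$, and $\omega(x)\ge0.9f(x)$.

Now write $X=X_i$, $c=c_i$, $Y=X+cF(X)$, and $S=X^{1/2}YX^{1/2}$. We prove by induction that $X\succ0$ and

$$S\succeq(1-2\eta)I,\qquad\operatorname{tr}h(S-I)\le n\theta^2. \tag{4.6}$$

For $i=0$, this holds because $\|c_0F(I)\|\le2\eta$ and $n\theta^2\ge1$.

Assume (4.6). Then $Y\succ0$, and $r\le1+h(r)$ gives $\langle X,Y\rangle\le3n$. By strong monotonicity and $\|X^*\|\le1$,

$$c\|X-X^*\|^2\le\langle X-X^*,Y-X\rangle\le3n-\|X\|^2+\|X\|. \tag{4.7}$$

This proves the asserted error bound, and also $\|X\|^2\le7n$.

Mark the next iterate by $+$, and put

$$H=X^+-X,\qquad V=X^{-1/2}X^+X^{-1/2},\qquad D=(1+\theta)S-I.$$

Step 3 says that $Y^+=X^{-1/2}f(V)X^{-1/2}$. Monotonicity of $F$ gives

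$$\begin{aligned}
0&\le\langle H,Y^+-(1+\theta)Y\rangle-\|H\|^2+\theta\langle H,X\rangle\\
&\le-\operatorname{tr}\omega(V)+\langle D,I-V\rangle+2n\theta^2.
\end{aligned} \tag{4.8}$$

An eigenvalue of $D$ has the form $r=(1+\theta)\sigma-1$, where $\sigma$ is an eigenvalue of $S$. By (4.6), $-2\eta\le r\le3+2\eta K\le(K-1)/2$. Since $|r|\le2|\sigma-1|+\theta$, we also have $h(r)\le16h(\sigma-1)+4\theta^2$. Thus $\operatorname{tr}h(D)\le20n\theta^2$. By (2.1) and (4.4),

$$\langle D,I-V\rangle\le\tfrac12\operatorname{tr}\omega(V)+40n\theta^2.$$

Substituting in (4.8), we obtain

$$\operatorname{tr}\omega(V)\le84n\theta^2\le0.084K. \tag{4.9}$$

Outside $[\eta-\eta^2,K]$, we have $\omega\ge0.4(K-1)$. Hence the spectrum of $V$ lies in this interval, and $X^+\succ0$. The matrix $S^+$ is similar to $X^+Y^+$, and therefore to $Vf(V)$. Since $2.5\cdot84\,\eta<1$, estimates (4.5) and (4.9) give (4.6) for $S^+$. The number of queries follows from $c_i=(1+\theta)^ic_0$. □

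For small $\kappa$, a proximal point iteration for (2.2) is faster.

**Proposition 4.5.** *For $\chi\ge4$ and $F\in\mathcal F_\kappa$, an $\varepsilon$-solution can be found with $O((1+\kappa/\chi)\ln(1/\varepsilon))$ queries of index at most $\chi$.*

*Proof.* We work with $F/\kappa$, which has the same solution. If $U=X+F(X)/\kappa$ and $U'=X'+F(X')/\kappa$, then $\|U-U'\|\le2\|X-X'\|$. Hence $N=R_{F/\kappa}$ satisfies

$$\|N(U)-N(U')\|^2\le\|U-U'\|^2-\frac4\kappa\|X-X'\|^2\le\Big(1-\frac1\kappa\Big)\|U-U'\|^2.$$

Put $s=2/\chi$ and $U_0=0$. Given $U_i$, query $F/\kappa$ with the kernel defined by $R_M(W)=(1-s)|W|+sU_i$. By (3.1), $s\|W-W'\|^2\le4b\le\|W-W'\|^2$, so its index is at most $\chi$. The answer satisfies $U_{i+1}=(1-s)|N(U_{i+1})|+sU_i$. Subtracting $U^*=|N(U^*)|$ gives

$$\|U_{i+1}-U^*\|\le\big(1+\chi/(8\kappa)\big)^{-1}\|U_i-U^*\|.$$

Finally, $\|U^*\|\le3$, and the returned matrices satisfy $\|X_i-X^*\|\le\|U_i-U^*\|$. □

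**Remark 4.6.** Let $T$ be any maximal monotone operator with $I\in T(I)$. Delete the term $Z$ from (4.2), start with $c_0=1$ and $X_0=Y_0=I$, and let $Y_i\in c_iT(X_i)$ be the element produced by Step 3. The induction for (4.6) is unchanged, except that $-\|H\|^2+\theta\langle H,X\rangle$ disappears from (4.8). It gives positive definite pairs $(X_i,Y_i/c_i)$ in the graph of $T$ with inner product at most $3n/c_i$.

In particular, consider a semidefinite program with a known central point, and let $d$ exceed an absolute constant. Its duality gap is reduced by a factor $\varepsilon$ by minimizing $O((1+\sqrt n\ln d/d)\ln(1/\varepsilon))$ convex polynomials of degree at most $d+1$ over its affine constraints.

## 5. A lower bound for kernels of bounded index

**Theorem 5.1.** *Let $n$ exceed an absolute constant, let $\chi\ge2$, and suppose that*

$$\Lambda=\min\{\kappa/\chi,\sqrt{n/\chi}\}\ge2^{21},\qquad1\le t\le\frac n{\chi\ln^5n}.$$

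*Consider a randomized algorithm with $t$ rounds, each containing at most $\exp(\ln^2n/30)$ queries of index at most $\chi$. There is $F\in\mathcal F_\kappa$ such that, with probability greater than $1/3$, its output $\hat X$ satisfies*

$$\|\hat X-X^*\|\ge\frac1{10n}\exp\Big(-\frac{Ct\ln n}{\Lambda}\Big). \tag{5.1}$$

We construct a random operator for the proof. Put

$$\lambda=\frac1{512\chi},\quad\gamma=\frac{2^{14}}\Lambda,\quad\beta=\lambda\gamma,\quad\delta=\frac{\ln^2n}n,\quad m=\lceil2\ln n\rceil,\quad k=tm+2,$$

and $a_j=(1-6\gamma)^{j-1}$. The hypotheses give $\beta=32/(\chi\Lambda)\ge32/\sqrt{n\chi}$ and $k\le5n/(\chi\ln^4n)$. Hence

$$n^{-1/2}\le\gamma\le\frac1{128},\qquad k\le\frac{3n}{\ln^4n},\qquad\beta\ge\max\Big\{\frac{32}\kappa,\ \frac1n,\ \frac1{n\gamma},\ \delta\sqrt k\Big\}. \tag{5.2}$$

Let $v_1,v_1',\dots,v_k,v_k'$ be a uniformly distributed orthonormal system in $\mathbb R^n$. Let $P_j$ project onto the orthogonal complement of the first $j-1$ pairs, and let $n_j\ge n/2$ be its rank. Define

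$$Q_j=\frac{v_jv_j^T-v_j'v_j'^T}{\sqrt2},\qquad E_j=|Q_j|-\frac{\sqrt2}{n_j}P_j.$$

These $2k$ matrices are trace-free and mutually orthogonal, because $E_j$ is scalar on the plane of each pair and on the range of $P_{j+1}$. Moreover, $\|Q_j\|=1$ and $\|E_j\|^2=1-2/n_j$. Interchanging $v_j$ and $v_j'$ reverses $Q_j$ and preserves $E_j$.

For $U\in S^n$, put $\alpha_1(U)=1$ and

$$\begin{aligned}
u_j(U)&=\langle U,E_j\rangle-\delta\|P_jUP_j\|&&(j\ge1),\\
z_j(U)&=(1-\lambda)u_j(U)+\lambda u_{j-1}(U)-\beta a_j&&(j\ge2),\\
\alpha_j(U)&=\min\{a_j,\max\{0,(1-2\beta)z_j(U)\}\}&&(j\ge2),\\
N_j(U)&=\sum_{l\le j}\alpha_l(U)Q_l.
\end{aligned} \tag{5.3}$$

The map $N_j$ depends only on the first $j$ pairs. Each link receives a fraction $\lambda$ of its input from its predecessor and the rest from itself. This feedback amplifies any loss that the kernel causes in turning $Q_j$ into $E_j$.

Let $\Pi_j$ be the orthogonal projector onto $\operatorname{span}\{E_1,\dots,E_j\}$.

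**Lemma 5.2.** (a) *For $1\le j\le k$ and $\Delta=U-U'$,*

$$\|N_j(U)-N_j(U')\|^2\le(1-\beta)\|\Delta\|^2-\frac12\|\Delta-\Pi_j\Delta\|^2-\frac\lambda2\big(u_j(U)-u_j(U')\big)^2. \tag{5.4}$$

(b) *The operator $F_j$ with $R_{F_j}=N_j$ is defined on all of $S^n$, is $(\beta/4)$-strongly monotone and $5$-Lipschitz, and satisfies $\|F_j(0)\|=1$.*

(c) *The solution of $VI(S^n_+,F_k)$ is $2^{-1/2}\sum_{j\le k}a_jv_jv_j^T$.*

*Proof.* (a) Put $e_l=u_l(U)-u_l(U')$. By orthogonality and $\delta\sqrt k\le\beta$,

$$\sum_{l\le j}e_l^2\le(\|\Pi_j\Delta\|+\beta\|\Delta\|)^2\le(1+\beta)^2\|\Delta\|^2-\|\Delta-\Pi_j\Delta\|^2. \tag{5.5}$$

Convexity of the square gives

$$\|N_j(U)-N_j(U')\|^2\le(1-2\beta)^2\Big(\sum_{l\le j}e_l^2-\lambda e_j^2\Big). \tag{5.6}$$

These two inequalities imply (5.4).

(b) The graph of $F_j$ consists of the points $X=(U+N_j(U))/2$, $Y=(U-N_j(U))/2$. Every $X$ occurs, since $N_j$ is a strict contraction. For two such points, (5.4) gives

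$$\langle X-X',Y-Y'\rangle\ge\tfrac\beta4\|\Delta\|^2\ge\tfrac\beta4\|X-X'\|^2.$$

Since $\Pi_jN_j=0$, we have $\Pi_j\Delta=2\Pi_j(X-X')$. By (5.5) and (5.6),

$$\|\Delta\|\le2\|X-X'\|+\|N_j(U)-N_j(U')\|\le4\|X-X'\|+\beta\|\Delta\|.$$

Thus $\|Y-Y'\|\le\|\Delta\|\le5\|X-X'\|$. Finally, $N_j(-Q_1)=Q_1$, so $F_j(0)=-Q_1$.

(c) Put $W=\sum_ja_jQ_j$ and $U=|W|=\sum_ja_j|Q_j|$. By (5.2),

$$u_j(U)=a_j-\frac2{n_j}\sum_{l\ge j}a_l-\delta\Big(\sum_{l\ge j}a_l^2\Big)^{1/2}\ge(1-2\beta)a_j.$$

For $j\ge2$, we have $(1-\lambda)a_j+\lambda a_{j-1}\ge(1+6\beta)a_j$. Therefore

$$(1-2\beta)z_j(U)\ge(1-2\beta)(1+3\beta-12\beta^2)a_j\ge a_j.$$

Hence $N_k(U)=W$. By (2.2), the solution is $(U+W)/2$. □

Given a kernel $M$, let $U_j$ be the unique fixed point of $R_M\circ N_j$. By (2.3), it describes the answer for $F_j$. The next lemma is the only place in the lower bound where the index is used.

**Lemma 5.3.** *Let $2\le j\le k$. Fix the first $j-1$ pairs, a kernel of index at most $\chi$, and a number $s\ge a_j/n^2$. With probability at least $1-e^{-c_*n/2}$ over the $j$th pair,*

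$$\alpha_j(U_{j-1})\le s\quad\Longrightarrow\quad\lambda\,|u_j(U_j)-u_j(U_{j-1})|\le s/2. \tag{5.7}$$

*Proof.* Write

$$\Delta=U_j-U_{j-1},\qquad\Delta^\perp=\Delta-\Pi_j\Delta,\qquad\alpha=\alpha_j(U_j),\qquad e=u_j(U_j)-u_j(U_{j-1}).$$

Let $p_0$ and $p$ be the points of the graph of $M$ whose coordinates $(W,U)$ in (3.1) are $(N_{j-1}(U_{j-1}),U_{j-1})$ and $(N_j(U_j),U_j)$. The point $p_0$ does not depend on the $j$th pair.

Assume that $\alpha_j(U_{j-1})\le s$. Comparing the coefficients of $Q_j$, we get

$$\|N_j(U_j)-N_{j-1}(U_{j-1})\|^2\le\|N_j(U_j)-N_j(U_{j-1})\|^2+2\alpha s.$$

Together with (3.1) and (5.4), this gives

$$4b(p_0,p)+\beta\|\Delta\|^2+\tfrac12\|\Delta^\perp\|^2+\tfrac\lambda2e^2\le2\alpha s. \tag{5.8}$$

If $\alpha\le s/(16\lambda)$, then (5.7) follows. It remains to bound the probability of the set $\mathcal B$ of pairs for which $\alpha_j(U_{j-1})\le s$ and $\alpha>s/(16\lambda)$.

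On $\mathcal B$, the right side of (5.8) is at most $32\lambda\alpha^2$. Since $\lambda\le2^{-10}$, we obtain

$$4b(p_0,p)\le32\lambda\alpha^2,\qquad\|\Delta\|\le6\alpha/\sqrt\gamma,\qquad\|\Delta^\perp\|\le\alpha/4,\qquad|e|\le8\alpha. \tag{5.9}$$

Decompose $\Delta=\Pi_{j-1}\Delta+\xi E_j+\Delta^\perp$. From $|\langle\Delta,E_j\rangle|\le|e|+\delta\|\Delta\|$ and $\delta\le\lambda\gamma$, we get $|\xi|\le9\alpha$. Also, $a_j/n^2\le\alpha\le a_j$ on $\mathcal B$.

Give each pair in $\mathcal B$ the label $(\alpha,\xi,\Pi_{j-1}\Delta)$. The labels lie in a ball of radius $na_j$ in a fixed space of dimension $j+1$. Partition this ball into at most $n^{4(k+1)}$ Borel cells of diameter at most $a_j/(100n^2)$.

Suppose that the pairs with labels in one cell have probability greater than $e^{-c_*n}$. By Lemma 2.3(b), two of them, the second marked by a tilde, satisfy

$$\|Q_j+\tilde Q_j\|\le0.01,\qquad\|E_j-\tilde E_j\|\le0.01.$$

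Here we used $\|vv^T-ww^T\|\le\sqrt2\|v-w\|$ for unit vectors. We may assume that $\tilde\alpha\le\alpha$. The two labels differ by at most $0.01\alpha$. Both $Q_j$ and $\tilde Q_j$ are orthogonal to $Q_1,\dots,Q_{j-1}$, so the $W$-coordinates of $p$ and $\tilde p$ are at distance at least

$$\|\alpha Q_j-\tilde\alpha\tilde Q_j\|\ge1.98\alpha.$$

Their $U$-coordinates are at distance

$$\begin{aligned}
\|\Delta-\tilde\Delta\|&\le\|\Pi_{j-1}(\Delta-\tilde\Delta)\|+|\xi-\tilde\xi|+|\xi|\,\|E_j-\tilde E_j\|+\|\Delta^\perp\|+\|\tilde\Delta^\perp\|\\
&\le0.61\alpha.
\end{aligned}$$

By (3.1), $4b(p,\tilde p)>3\alpha^2$. However, $p_0$, $p$, and $\tilde p$ lie on the graph of the same kernel. Thus (3.2) and (5.9) give $4b(p,\tilde p)\le64\chi\lambda\alpha^2=\alpha^2/8$, a contradiction.

Consequently $\mathbb P(\mathcal B)\le n^{4(k+1)}e^{-c_*n}$, which is at most $e^{-c_*n/2}$ by (5.2). □

**Lemma 5.4.** *Let $J\ge1$ and $J+m<k$. Fix the first $J$ pairs and a kernel of index at most $\chi$. With probability at least $1-n^2\exp(-\ln^2n/23)$, the query has the same answer for $F_k$ as for $F_{J+m}$.*

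*Proof.* For $j\ge J$, the matrix $U_j$ is determined by the first $j$ pairs. By Lemma 2.3(a),

$$u_l(U_j)\le0\qquad(J\le j\le J+m,\ j<l\le k), \tag{5.10}$$

except with probability $3(m+1)k\exp(-\ln^2n/23)$.

Put $s_j=2^{J+1-j}a_{J+1}$. For $J<j\le J+m$, we have $s_j\ge a_j/n^2$. Hence (5.7) holds with $s=s_j$ for all these $j$, except with probability $me^{-c_*n/2}$. The sum of the two exceptional probabilities is within the stated bound. Assume that neither exception occurs.

We have $\alpha_{J+1}(U_J)\le a_{J+1}=s_{J+1}$. Suppose that $\alpha_j(U_{j-1})\le s_j$, where $J<j\le J+m$. Then (5.7) and (5.10) give $\lambda u_j(U_j)\le s_{j+1}$, and therefore

$$z_{j+1}(U_j)\le s_{j+1}-\beta a_{j+1}. \tag{5.11}$$

In particular, $\alpha_{j+1}(U_j)\le s_{j+1}$. By induction, (5.11) holds for $j=J+m$. Its right side is then negative, since $(2(1-6\gamma))^m>n\ge1/\beta$.

For $l>J+m+1$, (5.10) gives $z_l(U_{J+m})\le-\beta a_l<0$. Hence $N_k=N_{J+m}$ in a neighborhood of $U_{J+m}$. By uniqueness of the fixed point, $U_k=U_{J+m}$. The operators $F_k$ and $F_{J+m}$ coincide near the returned matrix, so their Clarke Jacobians agree there as well. □

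*Proof of Theorem 5.1.* Put $F(X)=F_k(4X/\beta)$. By Lemma 5.2(b) and (5.2), $F\in\mathcal F_\kappa$. Its solution is $\beta/4$ times that of $F_k$. A query for $F$ is equivalent to a query of the same index for $F_k$.

Fix the seed. Simulate the algorithm by answering round $i$ with $F_{1+im}$ in place of $F_k$. The kernels of round $i$ then depend only on the first $1+(i-1)m$ pairs. By Lemma 5.4 and a union bound, the simulated run differs from the true run with probability at most

$$t\exp(\ln^2n/30)\cdot n^2\exp(-\ln^2n/23)\le0.1.$$

The simulated output depends only on the first $k-1$ pairs. Interchanging $v_k$ and $v_k'$ preserves the distribution and, by Lemma 5.2(c), moves $X^*$ by $\beta a_k/4$. Thus the simulated output has error at least $\beta a_k/8$ with probability at least $1/2$. The true output has such an error with probability at least $0.4$.

Averaging over the seed gives a fixed orthonormal system for which the same holds with probability at least $0.4$ over the seed. Since $\beta\ge1/n$ and $a_k\ge0.9e^{-7\gamma tm}$, inequality (5.1) follows. □

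For a class of kernels, let $\mathcal C$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-solution for every $F\in\mathcal F_\kappa$ with probability at least $2/3$.

**Theorem 5.5.** *There are absolute constants $C_0$ and $C$ such that the following holds for $n\ge C_0$ and $0<\varepsilon\le1/(n^2\kappa)$.*

(a) *For kernels of index at most $\chi$, where $\chi\ge C_0$ and $\Lambda=\min\{\kappa/\chi,\sqrt{n/\chi}\}\ge C_0$,*

$$\frac1C\min\Big\{\frac{\Lambda\ln(1/\varepsilon)}{\ln n},\ \frac n{\chi\ln^5n}\Big\}\le\mathcal C\le C\Lambda\ln\frac1\varepsilon. \tag{5.12}$$

(b) *For polynomial kernels of degree at most $d$, where $\kappa\ge n$ and $C_0\le d\le\sqrt n/C_0$,*

$$\frac1C\min\Big\{\frac{\sqrt n\ln(1/\varepsilon)}{d\ln n},\ \frac n{d^2\ln^5n}\Big\}\le\mathcal C\le C\,\frac{\sqrt n\ln d}d\ln\frac1\varepsilon. \tag{5.13}$$

(c) *For gradient kernels of condition $\varrho$, where $\kappa\ge n$ and $C_0\le\varrho\le n^2/C_0$, the bounds (5.12) hold with $\chi=\sqrt\varrho$ and $\Lambda=\sqrt n\,\varrho^{-1/4}$.*

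*The upper bounds are attained by deterministic algorithms. The lower bounds also hold for the number of rounds when each round contains at most $\exp(\ln^2n/30)$ queries. For the lower bounds, $\chi\ge2$, $d\ge1$, and $\varrho\ge1$ may replace $\chi,d,\varrho\ge C_0$.*

*Proof.* The upper bounds follow from Theorem 4.4, Lemma 4.2, and Proposition 4.5. Take $K=10^{-5}\chi$ in (a), $K$ of order $(d/\ln d)^2$ in (b), and $K=(10^{-9}\varrho)^{1/2}$ in (c).

A successful algorithm needs at least one round, as the maps $F(X)=X-vv^T$ with $\|v\|=1$ show. If it uses $t\le n/(\chi\ln^5n)$ rounds, Theorem 5.1 gives

$$\frac{Ct\ln n}{\Lambda}\ge\ln\frac1{10n\varepsilon}\ge\frac13\ln\frac1\varepsilon.$$

This proves the lower bound in (a). For (b) and (c), apply it with $\chi=15d^2$ and $\chi=2\sqrt\varrho$, using Theorem 3.4 and Proposition 3.3. In both cases $\chi\le n\le\kappa$, so $\Lambda=\sqrt{n/\chi}$. □

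**Example 5.6.** Let $\kappa=n$ and $\varepsilon=n^{-3}$. Polynomial kernels of any fixed degree need $\Omega(\sqrt n)$ rounds, with a constant depending on the degree. For fixed $0<a<1/2$, kernels of degree at most $n^a$ have $\mathcal C=n^{1/2-a+o(1)}$. Thus a polynomial saving in the number of resolvents is possible, and it requires a degree that grows as a power of $n$.

**Remark 5.7.** A factor $\ln n$ separates the two sides of (5.12) below the cap, and a further factor $\ln d$ appears in (5.13). We have not removed these factors or the cap. We also make no lower bound claim for the subclasses of affine or gradient operators $F$, since the hard operators do not belong to them.

## References

[1] J. Sun, S. Zhang, and L. Zhang, "An algorithm based on resolvant operators for solving positively semidefinite variational inequalities," *Fixed Point Theory and Applications*, vol. 2007, Article ID 76040, 2007.

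[2] Y.-P. Fang and N.-J. Huang, "H-monotone operator and resolvent operator technique for variational inclusions," *Applied Mathematics and Computation*, vol. 145, pp. 795–803, 2003.

[3] M. N. Bùi and P. L. Combettes, "Warped proximal iterations for monotone inclusions," *Journal of Mathematical Analysis and Applications*, vol. 491, Article 124315, 2020.

[4] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[5] Q. Tran-Dinh, T. Sun, and S. Lu, "Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms," *Mathematical Programming*, vol. 177, pp. 173–223, 2019.

[6] Z. Song and R. Zhang, "A matrix Lee–Sidford barrier and faster semidefinite programming," arXiv:2611.30757, 2026.

[7] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, pp. 233–252, 1996.

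[8] X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186, 2022.

[9] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, pp. 327–360, 2019.

[10] Yu. Nesterov, "Inexact accelerated high-order proximal-point methods," *Mathematical Programming*, vol. 197, pp. 1–26, 2023.

[11] L. Forzani and D. Maldonado, "Properties of the solutions to the Monge–Ampère equation," *Nonlinear Analysis*, vol. 57, pp. 815–829, 2004.

[12] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP," *SIAM Journal on Optimization*, vol. 16, pp. 400–417, 2005.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, pp. 451–463, 1994.

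[15] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

[16] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Advances in Neural Information Processing Systems*, vol. 32, 2019.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[19] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
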